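# Tight Relativized Bounds for Next-Bit Inductive Inference from Weak Chain Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima derive polynomial-time universal inductive inference from a chain rule for time-bounded algorithmic information with error $O(m\log t)$ on $m$ strings. We determine what a relativizing argument can derive from weaker chain rules. The task is next-bit inference, with constant accuracy and confidence, for sources of size $s$ and running time $\mathrm{poly}(s)$.

Linear error is the exact threshold. For every nondecreasing unbounded $g$, there is an oracle relative to which the chain rule holds with error $O(m\,g(m)\log t)$, yet inference needs superpolynomial-size circuits for infinitely many $s$. For each $g$, the exponent of our lower bound is optimal up to a constant factor. The optimal running time is $2^{\Theta(\sqrt{s\log s})}$ under quadratic error and $2^{\Theta(s/\log s)}$ under symmetry of information alone.

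In particular, relative to an oracle, worst-case symmetry of information holds while time-bounded Kolmogorov complexity is hard to approximate and auxiliary-input one-way functions exist. For uniform algorithms, linear error remains the threshold even if the chain rule holds under arbitrary side information.

## 1 Introduction

Solomonoff's predictor [Sol64] learns every computable source, but is not itself computable. Hirahara and Nanashima [HN25] gave an efficient counterpart. They assume a randomized polynomial-time algorithm for $\mathrm{GapK}^t$-vs-K, the problem of distinguishing $\mathrm K^t(x)\le k$ from $\mathrm K(x)>k+O(\log(t|x|))$. From it they build one polynomial-time algorithm that extrapolates the output of every short, efficient randomized program.

**The role of the chain rule.** Their proof passes through the inequality

$$\sum_{i=1}^m \mathrm q^{\mathrm{poly}(t)}(x_i\mid x_{<i})\le \mathrm q^t(x_1,\dots,x_m)+O(m\log t),\tag{1}$$

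where $\mathrm q^t$ is code length under the $t$-time-bounded universal distribution. For constant confidence, their algorithm needs nothing beyond (1) [HN25, Remark 7.1].

The case $m=2$ is *symmetry of information* (SoI). Earlier proofs of SoI [Hir22, GK22] extend to $m$ strings with error $O(m^2\log t)$ [HN25, Appendix A]. That error is too large for the analysis in [HN25], which introduces a new adaptive argument to reduce it. This leaves open whether a different inference algorithm could tolerate it.

**Question 1.1.** *Does efficient inference require linear error in (1)? How fast an algorithm does a weaker chain rule give?*

A related question concerns SoI itself. Kabanets and Kolokolova [KK26] characterize chain rules for many strings by the easiness of gap problems for time-bounded Kolmogorov complexity. For two strings, Hirahara [Hir22] places SoI between errorless and error-prone average-case easiness of such problems.

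**Question 1.2.** *Does SoI imply (1), or an efficient algorithm for $\mathrm{GapK}^t$-vs-K?*

Refuting these implications outright would prove both that one-way functions do not exist and that $\mathsf P\ne\mathsf{NP}$. We therefore study them relative to oracles.

## 2 Our Results

An *overhead* is a nondecreasing function $g:\{2,3,\dots\}\to[1,\infty]$ with $g(2)<\infty$.

**Definition 2.1.** The statement $\mathrm{CR}[g]$ says that there is a constant $c$ such that, for all $m\ge2$, all tuples $x=(x_1,\dots,x_m)$ and all $t\ge|x|$,

$$\sum_{i=1}^m\mathrm q^{t^c}(x_i\mid x_{<i})\le \mathrm q^t(x)+c\,m\,g(m)\log t .$$

The conditional version $\mathrm{cCR}[g]$ adds an arbitrary string $w$ to the advice of every term, with $t\ge|x|+|w|$.

Thus (1) is $\mathrm{CR}[1]$. SoI is the case $g(2)=1$ and $g(m)=\infty$ for $m>2$.

A *source* of size $s$ and time $t$ is a randomized program of length at most $s$ that prints bits $X_1,\dots,X_R$ within $t$ steps. An algorithm solves *next-bit inference* with round complexity $\sigma$ if the following holds for every source and every $R\ge\sigma(s)$. With probability at least $1-\delta$ over a uniform $i\in[R]$ and over $X_{<i}$, its output on $(s,t,X_{<i})$ is within total variation distance $\epsilon$ of the law of $X_i$ given $X_{<i}$.

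This is the one-bit case of [HN25, Definition 2.1], so our lower bounds also apply to that problem.

### 2.1 Inference from a Weak Chain Rule

Let $g^{-1}(y)=\sup\{m\ge2:g(m)\le y\}$, with $\sup\emptyset=0$. Define

$$N_s(\lambda)=\sum_{j\ge0}g^{-1}\!\Big(\frac{\lambda}{2^j\log s}\Big),\qquad \lambda_g(s)=\min\{\lambda\in\mathbb N:\lambda N_s(\lambda)>s\}.$$

**Theorem 2.1.** *For every unbounded overhead $g$, there is an oracle relative to which the following hold.*

1. *$\mathrm{CR}[g]$ holds, as do its analogues for $\mathrm K^t$, $\mathrm{rK}^t$ and $\mathrm{pK}^t$.*
2. *For every polynomial $\sigma$ there is a constant $d$ with the following property. Next-bit inference with $\epsilon=\delta=1/4$ and round complexity $\sigma$, on sources with $t\le s^d$, requires circuits of size $2^{\Omega(\lambda_g(s))}$ for infinitely many $s$.*
3. *$\mathrm{GapK}^t$-vs-K has no polynomial-size circuits, and there is an auxiliary-input one-way function secure against uniform algorithms.*

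The exponent cannot be improved.

**Theorem 2.2.** *Suppose $\mathrm{CR}[g]$ holds relative to an oracle. Then, relative to it and for all constants $\epsilon,\delta,d>0$, next-bit inference on sources with $t\le s^d$ is solvable in time $2^{O(\lambda_g(s))}$ with round complexity $O(s)$.*

Our algorithms take the exponent of their running time as $O(\log s)$ bits of advice. They are uniform whenever it is efficiently computable up to a constant factor, as it is for bounded $g$, for $g(m)=m^\alpha$ and for SoI.

### 2.2 Chain Rules with Side Information

A conditional chain rule can be applied recursively, so the degree of its time overhead matters. For an integer $a\ge2$, put

$$\rho_0=s,\qquad \rho_{j+1}=\min\Big\{\rho_j,\ \min_{m\ge2}\max\{\rho_j/m,\ g(m)a^j\log s\}\Big\},\qquad \rho_{g,a}(s)=\min_j\rho_j .$$

**Theorem 2.3.**

1. *For every unbounded overhead $g$ and every $a\ge2$, there is an oracle relative to which $\mathrm{cCR}[g]$ holds for all four measures and $\mathrm{GapK}^t\text{-vs-K}\notin\mathsf{prBPP}$. Relative to it, the task in Theorem 2.1(2) takes randomized time $2^{\Omega(\rho_{g,a}(s))}$ for infinitely many $s$, even with $O(\log s)$ bits of advice.*
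2. *For every oracle satisfying $\mathrm{cCR}[g]$, there is an $a$ such that the task in Theorem 2.2 is solvable in time $2^{O(\rho_{g,a}(s))}$ with round complexity $O(s^2)$.*

The table lists the exponents. Here $\alpha>0$ is constant and $\eta=1/(1+\log a)$.

| Error | $\lambda_g(s)$ | $\rho_{g,a}(s)$ |
|---|---|---|
| $m\log t$ | $\Theta(\log s)$ | $\Theta(\log s)$ |
| $m\,g(m)\log t$, $g$ unbounded | $\omega(\log s)$ | $\omega(\log s)$ |
| $m^{1+\alpha}\log t$ | $\Theta\big((s^\alpha\log s)^{1/(1+\alpha)}\big)$ | $\Theta\big((\log s)^{1+\log a/\log(1+1/\alpha)}\big)$ |
| two strings only | $\Theta(s/\log s)$ | $\Theta(s^{1-\eta}\log^\eta s)$ |

Comparing the upper and lower bounds gives the following.

**Corollary 2.4.** *$\mathrm{CR}[g]$ implies polynomial-time next-bit inference, for constant $\epsilon,\delta$, polynomial $t$ and polynomial round complexity, relative to every oracle if and only if $g$ is bounded. The same is true of $\mathrm{cCR}[g]$. Moreover, each of the following fails relative to some oracle:*

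- *SoI implies conditional SoI;*
- *conditional SoI implies (1);*
- *$\mathrm{CR}[m^\alpha]$ implies $\mathrm{CR}[m^\beta]$, for any fixed $0\le\beta<\alpha$.*

We do not know whether Theorem 2.3(1) extends to circuits, or whether the upper bounds extend to long symbols with the same exponents.

### 2.3 Related Work

Time-bounded SoI rules out one-way functions [LM93, LW95], and its average-case form characterizes their nonexistence [HILNO23]. Oracles that make versions of SoI fail appear in [LR05, GHLLO26]. For Levin-style measures, two-string SoI is closely tied to the approximability of the measure [HMO26, GHLLO26]. We know of no earlier oracle relative to which worst-case polynomial-time SoI holds and $\mathrm{GapK}^t$-vs-K is hard.

We borrow several ideas.

- Helper oracles that withhold rarely used parts of a random function appear in [Xia09] and, arranged in layers, in [Imp11, HN21, HN22].
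- Describing a string by its rank comes from the classical proof of SoI [ZL70].
- Our circuit lower bound is an encoding argument in the tradition of [GT00].
- The upper bounds combine the advised extrapolation of [HN25] with telescoping over time bounds, as in [Hir21, Hir22, GK22].

The main new ingredient is a decoder whose password length depends on a likelihood ratio.

## 3 Technical Overview

A chain rule asserts that short descriptions exist, whereas a predictor has to find them. We exploit this difference by putting decoders in the oracle and locking them with passwords. A $\lambda$-bit password adds $\lambda$ bits to a description, but multiplies search time by $2^\lambda$.

Locking every decoder would add $m\lambda$ to the error, which is too much. We therefore split computations into two kinds. Those that open no lock get a free decoder, which reveals nothing secret. Those that open a lock are rare. If their total probability is $2^{-s_j}$, conditioning on this event saves $s_j$ bits, and these bits can pay for passwords.

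Slower programs can query the decoders, so the construction must be repeated at each time scale $j$. The simplest plan divides the saving equally among the blocks. The passwords then shrink at least geometrically from one scale to the next. This gives the optimal construction for conditional chain rules.

For the unconditional rule we can do better. A decoder normally demands almost all of the saving. It gives a discount of $e$ bits when the observed prefix is $2^e$ times more likely under the actual secrets than on average. The likelihood ratio has mean at most one, so the discount barely helps a program that knows no secrets. Along an actual sequence, the payments telescope. The long password is paid for once, and each block pays only $\lambda$ further bits.

**Organization.** Section 4 fixes notation, and Section 5 gives the framework common to both oracles. Sections 6 and 7 prove the lower bounds. Section 8 proves the upper bounds.

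## 4 Preliminaries

Logarithms are base 2. All programs, circuits and complexity measures have access to the oracle under discussion. A $t$-step computation makes at most $t$ queries, each of length at most $t$, and prints at most $t$ bits. A tuple is encoded by concatenating self-delimiting encodings of its entries.

Fix an efficient universal oracle machine. Let $\mathrm Q^t(x\mid w)$ be the probability that its output after $t$ steps is $x$, given advice $w$ and a uniform $t$-bit program. Put $\mathrm q^t=-\log\mathrm Q^t$. The measures $\mathrm K^t,\mathrm{rK}^t,\mathrm{pK}^t$ are the usual deterministic, randomized and probabilistic time-bounded complexities, as in [HN25].

**Fact 4.1 (Domination).** *If a randomized program of length $\ell$, given $w$, halts with output $x$ within $t$ steps with probability $p$, then $\mathrm q^{t'}(x\mid w)\le-\log p+O(\ell)$ for every $t'\ge\mathrm{poly}(t+\ell)$.*

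This holds relative to every oracle, because a random program begins with the required simulator with probability $2^{-O(\ell)}$. It has two standard consequences, each with a polynomial increase in time. First, splitting or concatenating outputs and advice, using $O(\log t)$ bits of instructions, costs $O(\log t)$ bits. Second, guessing a program shows that $\mathrm q^{\mathrm{poly}(t)}$ exceeds each of $\mathrm K^t,\mathrm{rK}^t,\mathrm{pK}^t$ by at most $O(\log t)$.

Hence the chain rules for all four measures follow from

$$\sum_{i=1}^m\mathrm K^{t^c}(x_i\mid w,x_{<i})\le\mathrm q^t(x\mid w)+c\,m\,g(m)\log t.\tag{2}$$

For a finite measure $\nu$ on tuples, let $\nu[u]$ be the mass of the tuples that begin with the tuple $u$. Thus $\nu[\emptyset]$ is the total mass. If $y$ has rank $r$ when strings are sorted by decreasing $\nu[u,y]$, then

$$r\le\nu[u]/\nu[u,y].\tag{3}$$

**Lemma 4.2.** *The table in Section 2.2 is correct. For large $s$, both exponents lie in $[\log s,s]$, and doubling $s$ at most doubles them.*

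*Proof.* The last sentence follows from the definitions, using $1\le g(2)<\infty$ and $\log 2s\le2\log s$. For bounded $g$, we have $N_s(C\log s)=\infty$ for some constant $C$, and $m=s$ gives $\rho_1=O(\log s)$.

For unbounded $g$, the quantity $N_s(C\log s)$ is a finite constant for each $C$, so $\lambda_g=\omega(\log s)$. When $\lambda/\log s$ is large, $N_s(\lambda)$ is $\Theta((\lambda/\log s)^{1/\alpha})$ for $g=m^\alpha$, and $\Theta(\log(\lambda/\log s))$ for SoI. Solving $\lambda N_s(\lambda)=\Theta(s)$ gives the remaining values of $\lambda_g$.

For $\rho=\rho_{g,a}(s)$, every $j$ satisfies

$$\min\{\rho_j,a^j\log s\}\le\rho\le\rho_j.$$

- If $g$ is unbounded, induction gives $\rho_j/\log s\to\infty$ for each fixed $j$. Hence $\rho=\omega(\log s)$.
- For SoI, take the largest $j$ with $(2a)^j\le s/\log s$. Then $\rho_j=s/2^j=\Theta(a^j\log s)$.
- For $g=m^\alpha$, put $y_j=\rho_j/(a^j\log s)$. While $y_j\ge1$, we have $y_{j+1}=\Theta(y_j^{\alpha/(1+\alpha)})$. So $y_j=\Theta(1)$ for some $j=\log_{1+1/\alpha}\log s\pm O(1)$, and then $\rho=\Theta(a^j\log s)$. ∎

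## 5 Oracles with Locked Decoders

### 5.1 Boxes and Phases

The oracle is a collection of *boxes*. A box has a name, a content $y$, a password and an integer *price* $k$. A query consists of a name, a guess and an index $i$. It *opens* the named box if the guess begins with the first $k$ bits of the password. The answer is then the $i$-th bit of $y10^\infty$. All other queries are answered with 0. Boxes of price 0 are *public*, and the others are *locked*.

We build the oracle in phases, fixing each phase before starting the next. A phase has a parameter $s$ and time scales $T_j=s^{a^j}$ for $0\le j\le L$, where $L$ is least with $T_L\ge2^s$. The next phase has parameter $T_L$. The first parameter is a sufficiently large constant.

The boxes of a phase form layers $0,\dots,L$. Names in layer $j$ begin with $1^{T_j}0$ and carry a tag for their type. Each locked box has an independent uniform $s$-bit password. A computation of fewer than $T_{j+1}$ steps cannot reach a layer above $j$ or a later phase.

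Each construction specifies an integer $b$ with $b=\omega(\log s)$ and $b\le s/25$. Put $Z=2^b$ and $D=Z^{20}$.

**Layer 0** has $D$ boxes of price $s$. Their contents $W_1,\dots,W_D$ are independent uniform strings of length $Z^5$.

**Layer $j+1$** contains decoders for each $t\in[T_j,T_{j+1})$ and each advice string $w$ with $|w|\le t$. A *decoder* for a measure $\nu$ has one box for each tuple $u$ with $|u|\le t$ and each $r\le2^{t+1}$. The name specifies the type of decoder and $(t,w,u,r)$. The content is the string $y$ with the $r$-th largest positive value of $\nu[u,y]$. Ties are broken lexicographically, and the content is empty if there is no such string.

To specify the measures, define the *sealed oracle* by answering 0 to all queries to locked boxes of the current phase. Earlier phases are left as they are. Define two measures on tuples:

- $\mu^\circ_{t,w}(x)$ is $\mathrm Q^t(x\mid w)$ relative to the sealed oracle.
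- $\mu_{t,w}(x)$ is the probability that the run defining $\mathrm Q^t(\cdot\mid w)$, with the real oracle, outputs $x$ and opens a locked box of the current phase.

Both depend only on layers at most $j$ and on earlier phases. Layer $j+1$ has a public decoder for $\mu^\circ_{t,w}$ and a locked decoder for $\mu_{t,w}$. The prices will be at most $s$ and will depend only on lower layers.

Section 6 adds a public decoder for an expectation over the randomness of the phase. With or without it, induction on the layers shows that **the sealed oracle does not depend on the randomness of the current phase**.

### 5.2 Basic Properties

Fix $t\in[T_j,T_{j+1})$ and $w$, and drop these subscripts. Implied constants never depend on the phase.

**Lemma 5.1.** *Suppose the decoder for $\nu$ has price $k$ at $u$, and $\nu[u,y]>0$. Then*

$$\mathrm K^{\mathrm{poly}(t)}(y\mid w,u)\le\log\frac{\nu[u]}{\nu[u,y]}+k+O(\log t).$$

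*Proof.* The program stores $t$, $T_{j+1}$, the decoder type, the rank of $y$ and $k$ password bits. It reads the box in polynomial time, since $T_{j+1}\le t^a$. Now apply (3). ∎

**Lemma 5.2.** *Let $x$ be an $m$-tuple with $\mathrm Q^t(x\mid w)>0$. Either (2) holds for $x$ with error $O(m\log t)$, or*

$$-\log\mu[x]\le\mathrm q^t(x\mid w)+1.\tag{4}$$

*Moreover, if every fixed query opens a locked box in layers at most $j$ with probability at most $p$, then $\mathbb E\,\mu[\emptyset]\le tp$.*

*Proof.* A real run agrees with the sealed run until it first opens a locked box. Hence $\mathrm Q^t(x\mid w)\le\mu^\circ[x]+\mu[x]$. If (4) fails, then $\mu^\circ[x]\ge\mathrm Q^t(x\mid w)/2$. Apply Lemma 5.1 with $\mu^\circ$ to each block. The logarithms telescope to at most $\mathrm q^t(x\mid w)+1$.

For the second claim, fix the program. The real run opens a locked box only if one of the at most $t$ queries of the sealed run would open one. These queries are fixed, so a union bound applies. ∎

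The phases cover all but finitely many $t$. The remaining instances of (2) are finite in number and are absorbed into $c$. Later phases change neither $\mathrm Q^t$ nor the behavior of the programs in Lemma 5.1.

A *small circuit* has at most $Z$ wires. A *small program* is a randomized program of length at most $b$ and running time at most $Z$. Neither can reach a later phase. Such a test reads the first $Z$ bits of a string. It is *fooled* if its acceptance probabilities on a random $W_i$ and on a uniform string differ by at most $1/Z$.

**Lemma 5.3.** *Suppose all small circuits are fooled in every phase. Then the task in Theorem 2.1(2), at source size $2s$, requires circuits of size $2^{\Omega(b)}$, and $\mathrm{GapK}^t$-vs-K has no polynomial-size circuits. If all small programs are fooled, the corresponding time bounds hold for randomized algorithms with logarithmic advice.*

*Proof.* A program storing $s$, $i$ and the password of $W_i$ has length $s+20b+O(\log s)\le2s$. It prints $W_i$ in time $\mathrm{poly}(s)$ per bit.

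Let $R$ be the least power of two that is at least $\sigma(2s)$. Choose $d$ so that printing $R$ bits takes time at most $(2s)^d$. Consider the test that picks a position in $[R]$, runs the predictor on the preceding bits, and accepts if the prediction is right. It accepts each $W_i$ with probability at least $9/16$, and a uniform string with probability $1/2$.

If the predictor has size or time at most $2^{\gamma b}$ for a small constant $\gamma>0$, this test is small, a contradiction. In the circuit case, fix the coins of the test by averaging. In the program case, its description takes $O(\log s)=o(b)$ bits.

Finally, the $4s$-bit prefix of each $W_i$ has $\mathrm K^{\mathrm{poly}(s)}\le3s$. Almost all $4s$-bit strings have $\mathrm K>3.5s$. An efficient algorithm for $\mathrm{GapK}^t$-vs-K would therefore give a small test that is not fooled, since $Z=s^{\omega(1)}$. ∎

## 6 Lower Bound for Weak Chain Rules

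In this section $a=2$, and we use only the empty advice string $w$. Put $\lambda=\lambda_g(s)-1$ and $b=\lfloor\lambda/25\rfloor$. Lemma 4.2 gives the required bounds on $b$.

### 6.1 Pricing by Likelihood Ratio

Define

$$s_0=s,\qquad s_{j+1}=s_j-\lambda\,g^{-1}(\lambda/\log T_j).$$

All $s_j$ are nonnegative, because $\lambda N_s(\lambda)\le s$. For every $m\ge2$,

$$m\lambda-(s_j-s_{j+1})\le m\,g(m)\log T_j.\tag{5}$$

Indeed, if $m\le g^{-1}(\lambda/\log T_j)$, the left side is nonpositive. Otherwise $\lambda<g(m)\log T_j$.

For $t\in[T_j,T_{j+1})$, let $\bar\mu=\mathbb E\,\mu$, where the expectation is over the $W_i$ and the passwords in layers at most $j$. Add a public decoder for $\bar\mu$ to layer $j+1$. Define

$$e(u)=\log\frac{\mu[u]}{\bar\mu[u]},$$

with $e(u)=-\infty$ if $\mu[u]=0$. The probability space is finite, so $\mu[u]>0$ implies $\bar\mu[u]>0$. For each fixed $u$ we have $\mathbb E\,2^{e(u)}\le1$.

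Set the price of the locked decoder at $u$ to

$$k(u)=\max\big\{\lambda,\ \lceil s_{j+1}-\max\{e(u),0\}\rceil\big\}.$$

The password of a box is independent of its price. A fixed query to this decoder therefore opens its box with probability at most

$$\mathbb E\,2^{-k(u)}\le2^{-s_{j+1}}\,\mathbb E\big[1+2^{e(u)}\big]\le2^{1-s_{j+1}}.$$

In layer 0 the probability is at most $2^{-s_0}$. The $s_j$ are nonincreasing, so Lemma 5.2 gives

$$\bar\mu[\emptyset]\le2t\cdot2^{-s_j}.\tag{6}$$

### 6.2 The Chain Rule

**Lemma 6.1.** *With probability $1-o(1)$, inequality (2) holds with empty $w$ for all $t\in[s,T_L)$ and all $x$.*

*Proof.* By Markov's inequality, $e(\emptyset)\le3\log t$ for all these $t$, except with probability at most $\sum_{t\ge s}t^{-3}=o(1)$. Assume this event. Fix $t\in[T_j,T_{j+1})$ and $x$ with $\mathrm q^t(x)<\infty$. By Lemma 5.2 we may assume (4).

Write

$$u_i=(x_1,\dots,x_i),\qquad e_i=e(u_i),\qquad \ell_i=\log\frac{\mu[u_{i-1}]}{\mu[u_i]}.$$

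The numbers $e_i$ and $\ell_i$ are finite. By Lemma 5.1, up to $O(\log t)$, describing $x_i$ costs $\ell_i+e_i-e_{i-1}$ with the decoder for $\bar\mu$. It costs $\ell_i+k(u_{i-1})$ with the decoder for $\mu$. We use the cheaper one.

Let $\phi(e)=\min\{e,s_{j+1}\}$. We claim that

$$\min\{e_i-e_{i-1},\,k(u_{i-1})\}\le\phi(e_i)-\phi(e_{i-1})+\lambda+1.\tag{7}$$

If $e_i\le s_{j+1}$, then $e_i-e_{i-1}\le\phi(e_i)-\phi(e_{i-1})$. Otherwise $\phi(e_i)=s_{j+1}$, and

$$k(u_{i-1})\le\lambda+1+\max\{0,s_{j+1}-e_{i-1}\}=\lambda+1+\phi(e_i)-\phi(e_{i-1}).$$

This proves (7). Next, (4) and (6) give

$$\sum_i\ell_i=\log\mu[\emptyset]-\log\mu[x]\le\mathrm q^t(x)+e_0-s_j+\log 4t.$$

Sum (7) over $i$. Since $\phi(e_m)\le s_{j+1}$ and $e_0-\phi(e_0)\le3\log t$, we obtain

$$\sum_i\mathrm K^{\mathrm{poly}(t)}(x_i\mid x_{<i})\le\mathrm q^t(x)+m\lambda-(s_j-s_{j+1})+O(m\log t).$$

Now (5) gives (2). ∎

### 6.3 Security against Circuits

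A circuit may contain passwords, and an opened box may reveal passwords of lower layers. We show that only a limited number of boxes can be opened in this way. We use that every locked box has price at least $\lambda$.

**Lemma 6.2.** *With probability $1-o(1)$, every small circuit is fooled.*

*Proof.* For the analysis, draw independent uniform $Z$-bit strings $W'_1,\dots,W'_D$. We run a circuit on all $2D$ strings $W_i,W'_i$ in a fixed order. Let $J$ be the largest index with $T_J\le Z$. No higher layer is reachable.

An *attack* is a small circuit together with a table. Each table entry lists a box name, a password prefix and a content, which need not be correct. For $-1\le j\le J$, the *$j$-th hybrid* of an attack answers queries as follows. Locked boxes in layers above $j$ are simulated from the table, with answer 0 for unlisted boxes. All other queries are answered by the real oracle.

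*Claim.* With probability $1-o(1)$, the following holds for all $0\le j\le J$ and all $B\ge Z$. Every attack with a $B$-bit description opens fewer than $B$ locked boxes of layer $j$ in the $2D$ runs of its $j$-th hybrid.

To prove the claim, fix the attack, the $2D$ strings and the passwords below layer $j$. This fixes all prices and contents in layer $j$. The runs make at most $2DZ$ queries. Suppose they open $B$ locked boxes of layer $j$, and let $I$ be the set of query positions at which the first $B$ such boxes are first opened.

Given $I$, we can reconstruct the runs through the last position of $I$ without knowing the layer-$j$ passwords. At a position in $I$, treat the guess as correct and record the password prefix. At other positions, answer queries to recorded boxes from the record, and answer 0 for the other locked boxes of layer $j$.

Thus $I$ determines $B$ distinct boxes and one guess for each. All these guesses are correct with probability at most $2^{-\lambda B}$. Summing over $I$, the attack violates the claim with probability at most

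$$(2DZ\cdot2^{-\lambda})^B\le4^{-B}.$$

A union bound gives total failure probability at most $(J+1)\sum_{B\ge Z}2^{-B}=o(1)$. This proves the claim.

Now take any small circuit with an empty table. This attack has a $Z^2$-bit description, and its $J$-th hybrid reproduces the real runs. For $j=J,J-1,\dots,0$, add to the table the true entries of all locked layer-$j$ boxes opened in these runs. After this step, the $(j-1)$-th hybrid reproduces the real runs.

An entry takes $O(T_j)$ bits for $j\ge1$, and $O(Z^5)$ bits for $j=0$. By the claim, the step multiplies the description length by at most $T_j^2$ or $Z^6$, respectively. The final length is at most

$$Z^2\cdot Z^6\cdot\prod_{j=1}^JT_j^2\le Z^8\,T_J^4\le Z^{12}.$$

Hybrid $-1$ uses only the table and the sealed oracle. So every small circuit agrees, on all $2D$ strings, with a member of a *fixed* family of at most $2^{Z^{12}+1}$ Boolean functions.

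By Hoeffding's inequality, the average of a fixed Boolean function over $D$ independent samples deviates from its mean by more than $1/(3Z)$ with probability $\exp(-\Omega(Z^{18}))$. Hence, with probability $1-o(1)$, every member of the family has averages over the $W_i$ and over the $W'_i$ that differ by at most $2/(3Z)$.

The $W'_i$ are independent of the oracle. So the same inequality shows that, with probability $1-o(1)$, every small circuit has an average over the $W'_i$ within $1/(3Z)$ of its acceptance probability on a uniform string. The lemma follows. ∎

Let $F:\{0,1\}^{4b}\to\{0,1\}^{4b}$ be the function whose truth table is a prefix of $W_1$. Let $z$ consist of $1^s$, $b$ and the password of $W_1$.

**Lemma 6.3.** *With probability $1-o(1)$, no small program, given $z$ and $F(r)$ for uniform $r$, finds a preimage with probability greater than $1/Z$.*

*Proof.* Fix a program and seal the locked boxes above layer 0. Averaged over the oracle, this changes the run with probability at most $Z2^{-\lambda}$.

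The program now has only query access to the random function $F$. Count its output as one more query. We can generate $F$ and the challenge by drawing a function $F'$ and points $r,y$ independently, and then resetting the value at $r$ to $y$. The run with $F'$ on $y$ queries $r$ or an $F'$-preimage of $y$ with probability at most $2(Z+1)/Z^4$. If it does neither, the run with $F$ fails to invert.

The expected success probability is therefore $O(Z^{-3})$. Apply Markov's inequality and a union bound over the at most $2Z$ programs. ∎

*Proof of Theorem 2.1.* In each phase, fix an outcome satisfying Lemmas 6.1–6.3. Item 1 follows from (2). Item 2 and the hardness of $\mathrm{GapK}^t$-vs-K follow from Lemmas 5.3 and 4.2.

For the one-way function, let $f_z$ use the password in $z$ to evaluate $F$ on the first $4b$ bits of its input. This takes polynomial time. Since $Z=|z|^{\omega(1)}$, Lemma 6.3 shows that every polynomial-time algorithm inverts $f_z$ with negligible probability for infinitely many $z$. ∎

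## 7 Lower Bound for Conditional Chain Rules

*Proof of Theorem 2.3(1).* Use the framework of Section 5 with the given $a$ and all advice strings $w$. Put $\rho=\rho_{g,a}(s)$ and $b=\lfloor\rho/25\rfloor$.

For $t\in[T_j,T_{j+1})$, let $\Delta=-\log\mu_{t,w}[\emptyset]$. Give every box of the decoder for $\mu_{t,w}$ the price

$$k=\min\Big\{s,\ \Big\lceil\min_{2\le m\le t}\big(\Delta/m+3g(m)\log T_{j+1}\big)\Big\rceil\Big\}.$$

**The chain rule.** Let $x$ be an $m$-tuple with $\mathrm q^t(x\mid w)<\infty$, so that $m\le t$. By Lemma 5.2 we may assume (4). Using the locked decoder for every block gives

$$\sum_i\mathrm K^{\mathrm{poly}(t)}(x_i\mid w,x_{<i})\le\mathrm q^t(x\mid w)-\Delta+mk+O(m\log t).$$

Since $mk\le\Delta+3a\,m\,g(m)\log t+m$, inequality (2) holds for every outcome of the phase.

**Opening probabilities.** Condition on $W_1,\dots,W_D$. We show by induction that a fixed query opens a locked box in layer $j$ with probability at most $2^{1-\rho_j}$. This is clear for $j=0$.

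Suppose it holds through layer $j$. The proof of Lemma 5.2 applies under the conditioning and gives $\mathbb E\,\mu_{t,w}[\emptyset]\le2t\cdot2^{-\rho_j}$. By Jensen's inequality,

$$\begin{aligned}
\mathbb E\,2^{-k}&\le2^{-s}+\sum_{m=2}^t\big(2t\cdot2^{-\rho_j}\big)^{1/m}\,T_{j+1}^{-3g(m)}\\
&\le2^{-s}+\frac1t\sum_{m=2}^t2^{-\rho_j/m-g(m)\log T_j}\ \le\ 2^{1-\rho_{j+1}}.
\end{aligned}$$

Here we used $(2t)^{1/m}\le t<T_{j+1}$ and $g\ge1$. This completes the induction.

**Security.** For a small program $A$, let $p_A$ be the sum of its probabilities of opening a locked box on a random $W_i$ and on a uniform input. Once the input and coins are fixed, the sealed run makes fixed queries. Hence $\mathbb E\,p_A\le4Z2^{-\rho}$. By Markov's inequality, $p_A\le1/(2Z)$ for all small programs, except with probability at most $16Z^32^{-\rho}=o(1)$.

The sealed oracle is independent of the $W_i$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every small program has advantage at most $1/(2Z)$ relative to it.

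When both events hold, every small program is fooled. Fix such an outcome in each phase, and apply Lemmas 5.3 and 4.2. ∎

## 8 Matching Inference Algorithms

We first restate the chain rules for concatenated strings. Let $y_1,\dots,y_n$ be nonempty strings of equal length, and let $t\ge\max\{2,|vy_1\cdots y_n|\}$. By Fact 4.1, $\mathrm{CR}[g]$ gives an integer $c\ge2$ such that

$$\mathrm q^*(v)+\sum_{i=1}^n\mathrm q^*(y_i\mid vy_{<i})\le\mathrm q^t(vy_1\cdots y_n)+c\,n\,g(n+1)\log t.\tag{8}$$

Each $*$ may be any time bound that is at least $t^c$. Under $\mathrm{cCR}[g]$ we have (8) and also, for $n\ge2$,

$$\sum_{i=1}^n\mathrm q^*(y_i\mid vy_{<i})\le\mathrm q^t(y_1\cdots y_n\mid v)+c\,n\,g(n)\log t.\tag{9}$$

Consider sources of size $s$ and time at most $s^d$. A *window* consists of $M$ consecutive $h$-bit blocks $Y=Y_1\cdots Y_M$ of the output, at a fixed position. Let $V$ be the output preceding it. Fact 4.1 gives a bound $t_*=s^{O(1)}$, with $t_*\ge s^d$, such that

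$$\mathbb E\,\mathrm q^{t}(VY)\le\mathrm H(VY)+O(s)\qquad\text{for all }t\ge t_*.\tag{10}$$

We also use that expected code length is at least entropy.

The next lemma is the argument of [HN25, Lemma 6.1], applied to one window at a time.

**Lemma 8.1.** *Let $\lambda=\lambda(s)\ge\log s$ and $M=M(s)$. Suppose there is a constant $C$ such that, for all large $s$, all $h$, all windows and all $\tau\ge2^{C\lambda}$,*

$$\sum_{i=1}^M\mathbb E\,\mathrm q^\tau(Y_i\mid VY_{<i})\le\mathrm H(Y\mid V)+CM\lambda.\tag{11}$$

*Then, for constant $\epsilon,\delta$, next-bit inference on these sources is solvable in time $2^{O(\lambda)}$ with round complexity $O(M\lambda)$.*

*Proof.* Put $h=\lceil4C\lambda/(\epsilon^2\delta)\rceil$ and $\tau=\lceil2^{C\lambda}\rceil$. Write the observed prefix as $vy$, where $h$ divides $|v|$ and $|y|<h$. Sample from $\mathrm Q^\tau(\cdot\mid v)$ until an $h$-bit string extending $y$ appears, and output its next bit. Every $h$-bit string has probability at least $2^{-O(h)}$, so stopping after $2^{O(h)}$ trials adds error at most $\epsilon/2$.

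Partition the stream into windows. Conditioning $\mathrm Q^\tau$ on output length $h$ only shortens the code of each block. By (11) and the chain rule for KL divergence, the untruncated predictor has expected divergence at most $C\lambda/h\le\epsilon^2\delta/4$ at a random position of a complete window. By the inequalities of Markov and Pinsker, its error exceeds $\epsilon/2$ with probability at most $\delta/2$.

Once $R\ge2Mh/\delta$, the final incomplete window contains at most a $\delta/2$ fraction of the positions. ∎

*Proof of Theorem 2.2.* Put $\lambda=\lambda_g(s)$ and $m_j=g^{-1}(\lambda/(2^j\log s))$. Then $\sum_jm_j>s/\lambda$. Choose an integer $\gamma$ with $2^\gamma\ge c$. Some residue class of indices modulo $\gamma$ contributes more than $s/(\gamma\lambda)$ to this sum.

Each nonzero $m_j$ is at least 2. So we can choose indices in this class, and integers $1\le n_j\le m_j-1$ for them, with

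$$\sum_jn_j=M:=\lceil s/(2\gamma\lambda)\rceil.$$

Put $t_j=t_*^{2^j}$. Start from $VY$ and go through the chosen indices in increasing order. At index $j$, apply (8) with $t=t_j$ to split off the last $n_j$ remaining blocks. The next chosen time bound is at least $t_j^c$, so the terms for the remaining prefix telescope.

By the choice of $n_j$, we have $g(n_j+1)\log t_j=O(\lambda)$. Thus step $j$ has error $O(n_j\lambda)$, and $t_j^c\le2^{O(\lambda)}$. For a large constant $C$ and all $\tau\ge2^{C\lambda}$, (10) now gives

$$\mathbb E\,\mathrm q^\tau(V)+\sum_{i=1}^M\mathbb E\,\mathrm q^\tau(Y_i\mid VY_{<i})\le\mathrm H(VY)+O(s+M\lambda).$$

Since $\mathbb E\,\mathrm q^\tau(V)\ge\mathrm H(V)$ and $M\lambda=\Theta(s)$, this implies (11). Apply Lemma 8.1. ∎

*Proof of Theorem 2.3(2).* Take $a=2c$ and $\rho=\rho_{g,a}(s)$. Let $J$ be the first index with $\rho_J=\rho$. For large $s$ we have $J\ge1$. Once the sequence $\rho_j$ repeats a value it stays constant, so it decreases strictly before $J$.

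For $j<J$, put $m_j=\lceil\rho_j/\rho_{j+1}\rceil\ge2$. The recursion and the monotonicity of $g$ give

$$\rho_j/m_j\le\rho_{j+1},\qquad g(m_j)\,a^j\log s\le\rho_{j+1}.$$

In particular $2^J\le2\rho$. Hence $M:=\prod_{j<J}m_j\le2^Js/\rho\le2s$.

Split a window of $M$ blocks recursively, cutting each piece at depth $j$ into $m_j$ equal parts. Put $t_j=t_*^{c^{j+1}}$. Let $E_j$ be the average, over the pieces $P$ at depth $j$, of the nonnegative quantity

$$\mathbb E\,\mathrm q^{t_j}(P\mid\text{all earlier bits})-\mathrm H(P\mid\text{all earlier bits}).$$

By (10) and (8) with $n=1$, we have $E_0=O(s)$. By (9) and the chain rule for entropy,

$$E_{j+1}\le\frac{E_j}{m_j}+c\,g(m_j)\log t_j\le\rho_{j+1}\Big(\frac{E_j}{\rho_j}+O(2^{-j})\Big).$$

Therefore $E_J=O(\rho)$. Also $\log t_J=O(\rho)$, so by Fact 4.1, passing to any time bound $\tau\ge\mathrm{poly}(t_J)$ costs $O(\rho)$ per block. This proves (11) with $\lambda=\rho$. Lemma 8.1 gives time $2^{O(\rho)}$ and round complexity $O(M\rho)=O(s^2)$. ∎
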